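\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\title{\textbf{A short proof of asymptotic normality for the sum of squared
Chatterjee correlation coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
This article concerns the null distribution of the sum of squared Chatterjee
coefficients of $p$ variables observed $n$ times. Xia, Cao, Du and Dai stated
that the standardized sum is asymptotically normal whenever $p\to\infty$. Dong,
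Han and Yao found a gap in the proof, noted that the statement fails for $n=3$,
and proved it by the moment method when $p/n$ has a finite positive limit. We
give a short proof for the whole range in which the statement is true: as
$p\to\infty$, the normal limit holds if and only if $n\to\infty$, with no
condition relating $n$ and $p$. The dependence among the coefficients is
controlled by a single observation, namely that invariance under relabelling
the sample forces the nonzero eigenvalues of the kernel to have large
multiplicity. The proof also gives a Berry--Esseen bound and the non-normal
limit for each fixed $n$.

\medskip
\noindent\textbf{Keywords:} Chatterjee coefficient; Complete independence;
Degenerate U-statistic; Symmetric group.

\section{Introduction}

Suppose that $\boldsymbol X=(X_1,\ldots,X_p)^\top$ has continuous marginal
distributions, and that we observe $n$ independent copies
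$\boldsymbol X_i=(X_{i1},\ldots,X_{ip})^\top$ of it. A common test of the
hypothesis
\begin{equation}\label{H0}
H_0:\ \text{the $p$ components of $\boldsymbol X$ are mutually independent}
\end{equation}
rejects when the sum of the squared pairwise correlations is large. Normal
limits for such sums are known under different asymptotic regimes.
\citet{schott} treated Pearson correlations of Gaussian data with $p$
proportional to $n$. \citet{leung} treated rank correlations that are
U-statistics of fixed degree, requiring only that both $n$ and $p$ diverge. For
sums of higher powers, see \citet{zhao}.

The coefficient of \citet{chatterjee} compares neighbouring observations and is
not covered by these results. \citet{xia} introduced the corresponding
standardized sum $J_\xi$. Their main result (their Theorem 2.1) asserts that,
under \eqref{H0}, $J_\xi$ tends to $N(0,1)$ as $p\to\infty$, whether $n$ is
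fixed or diverges. They compute the variance by a long enumeration and then
apply the central limit theorem for independent summands.

The work closest to ours is \citet{dong}. These authors point out that the
summands are not mutually independent, so that the last step is unjustified,
and that the assertion is false for $n=3$. Their Theorem 1.4 gives the normal
limit when $p/n\to\gamma\in(0,\infty)$, and theirs is the only valid proof that
we know. It expands moments over graphs, estimates the contributions of graphs
with cycles, and uses a joint central limit theorem for several coefficients.
It also covers higher spectral moments of the correlation matrix, which we do
not consider.

The present article makes three contributions.
\begin{enumerate}
\item We control the dependence among the summands by symmetry. This replaces
the graph expansion. The proof of normality needs neither exact formulas for
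higher moments nor a joint limit theorem for several coefficients.
\item We prove the normal limit for all $n,p\to\infty$, with an error bound
that is uniform in $n$ and $p$.
\item We show that the limit is non-normal for every fixed $n\geqslant3$. Thus
the only part of the assertion of \citet{xia} that we do not prove is false.
\end{enumerate}

The tools are not new. The martingale decomposition is the one used by
\citet{hall}, \citet{schott} and \citet{leung}. Bounding an eigenvalue through
its multiplicity and a trace is the device of \citet{sarnak}, which also
underlies the quasirandom groups of \citet{gowers}. Our observation is that
this device verifies the difficult condition of the martingale central limit
theorem.

Section \ref{sec2} states the results for $J_\xi$, and Section \ref{sec3}
applies them to the power enhancement test. Section \ref{sec4} discusses the
scope of the argument. The proofs, together with precise statements of the
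results that we quote, are in Appendix \ref{app}.

\begin{notation}
We assume $p\geqslant2$ and $n\geqslant3$, since for $n=2$ every coefficient is
zero and $J_\xi$ is undefined. The symmetric and alternating groups on
$\{1,\ldots,n\}$ are $S_n$ and $A_n$, the product $xy$ means $x\circ y$, and
$\sgn$ is the sign. The letter $\pi$ denotes a uniform random element of $S_n$.
The variables $Z_1,Z_2,\ldots$ are independent standard normal, with
distribution function $\Phi$, and $C$ is an absolute constant that may change
from line to line.
\end{notation}

\section{Null distribution of the quadratic statistic}\label{sec2}

Let $R_k(i)$ be the rank of $X_{ik}$ among $X_{1k},\ldots,X_{nk}$. Under $H_0$,
the permutations $R_1,\ldots,R_p$ are independent and uniform on $S_n$. The
Chatterjee coefficient of the ordered pair $(k,l)$ is
\[
\hat\xi_{kl}=f(R_lR_k^{-1}),\qquad
f(x)=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|x(i+1)-x(i)|,\quad x\in S_n .
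\]
The statistics of \citet{xia} are
\[
T_{np}=\sum_{k\neq l}\hat\xi_{kl}^2,\qquad
J_\xi=\frac{T_{np}-\mu_{np}}{\sigma_{np}},
\]
where $\mu_{np}$ and $\sigma_{np}^2$ are the mean and variance of $T_{np}$
under $H_0$. To combine the pairs $(k,l)$ and $(l,k)$, put
\[
u_n=\E f(\pi)^2,\qquad \varphi(x)=f(x)^2+f(x^{-1})^2-2u_n,\qquad
s_n^2=\E\varphi(\pi)^2 .
\]
The first lemma concerns a single pair of variables.

\begin{lemma}\label{lem1}
We have $s_n>0$ for all $n\geqslant3$, and
$\kappa:=\sup_{n\geqslant3}\E\varphi(\pi)^4/s_n^4<\infty$.
\end{lemma}

Define the symmetric kernel $h(x,y)=\varphi(yx^{-1})/s_n$. Since $\pi x^{-1}$
is uniform, for every $x\in S_n$,
\begin{equation}\label{mom}
\E h(x,\pi)=0,\qquad \E h(x,\pi)^2=1,\qquad \E h(x,\pi)^4\leqslant\kappa .
\end{equation}
Hence the variables $h(R_k,R_l)$, $k<l$, are orthonormal under $H_0$: in a
product of two different ones, some $R_k$ occurs only once and can be
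integrated out first. With $N_p=p(p-1)/2$, it follows that
\begin{equation}\label{ustat}
\mu_{np}=p(p-1)u_n,\qquad \sigma_{np}^2=N_ps_n^2,\qquad
J_\xi=N_p^{-1/2}\sum_{k<l}h(R_k,R_l).
\end{equation}

Equip the real functions on $S_n$ with the inner product
$\E[\psi_1(\pi)\psi_2(\pi)]$. On this finite-dimensional space, the operator
$K\psi(x)=\E[h(x,\pi)\psi(\pi)]$ is symmetric and satisfies $K1=0$. Let
$\lambda_1,\ldots,\lambda_r$ be its nonzero eigenvalues, listed with
multiplicity, and let $e_1,\ldots,e_r$ be corresponding orthonormal
eigenfunctions. Then
\begin{equation}\label{spec}
h(x,y)=\sum_j\lambda_je_j(x)e_j(y),\qquad \E e_j(\pi)=0,\qquad
\sum_j\lambda_j^2=1 .
\end{equation}
The next lemma is the key step.

\begin{lemma}\label{lem2}
For $n\geqslant6$, every nonzero eigenvalue of $K$ has multiplicity at least
$\lfloor n/2\rfloor$. Consequently, $\sum_j\lambda_j^4\leqslant3/n$.
\end{lemma}

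\begin{remark}
By \eqref{spec},
\[
\sum_j\lambda_j^4=\E\big[h(R_1,R_2)h(R_2,R_3)h(R_3,R_4)h(R_4,R_1)\big].
\]
A direct evaluation would involve products of eight Chatterjee coefficients
along a cycle. Lemma \ref{lem2} makes this calculation unnecessary.
\end{remark}

The two lemmas supply the two conditions of the martingale central limit
theorem.

\begin{theorem}\label{thm1}
Under $H_0$, for all $n\geqslant3$ and $p\geqslant2$,
\[
\sup_{t\in\mathbb R}\big|\Prob(J_\xi\leqslant t)-\Phi(t)\big|
\leqslant C\Big(\frac1n+\frac1p\Big)^{1/5}.
\]
In particular, $J_\xi\xrightarrow{d}N(0,1)$ as $n,p\to\infty$, at any relative
rate.
\end{theorem}

The following theorem shows that the condition $n\to\infty$ cannot be removed.

\begin{theorem}\label{thm2}
Under $H_0$, for fixed $n\geqslant3$ and $p\to\infty$,
\[
J_\xi\xrightarrow{d}\frac1{\sqrt2}\sum_{j=1}^r\lambda_j(Z_j^2-1),
\]
and this limit is not normal. Hence, along any sequence of pairs $(n,p)$ with
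$p\to\infty$, we have $J_\xi\xrightarrow{d}N(0,1)$ if and only if $n\to\infty$.
\end{theorem}

\begin{remark}
For $n=3$, we have $f(x)=1/4$ if $x(2)=2$, and $f(x)=-1/8$ otherwise. Therefore
$h(x,y)=\big(3I\{x^{-1}(2)=y^{-1}(2)\}-1\big)/\sqrt2$, so $r=2$ and
$\lambda_1=\lambda_2=1/\sqrt2$. Thus $J_\xi+1$ converges to the standard
exponential distribution.
\end{remark}

Neither theorem needs the values of $\mu_{np}$ and $\sigma_{np}$. To carry out
the test, one can take explicit constants from the bivariate results of
\citet{zhang}.

\begin{corollary}\label{cor1}
Under $H_0$, as $n,p\to\infty$, we have $\sigma_{np}^2\sim8p(p-1)/(25n^2)$ and
\[
\frac{5n}{\sqrt{8p(p-1)}}
\left(T_{np}-\frac{p(p-1)(n-2)(4n-7)}{10(n-1)^2(n+1)}\right)
\xrightarrow{d}N(0,1).
\]
\end{corollary}

\begin{remark}
The closed form for $\sigma_{np}^2$ in Lemma 2.2 of \citet{xia} has the same
leading term, since $224/700=8/25$. So the normal limit also holds with that
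formula as the variance, and we do not need to assume that the formula is
exact.
\end{remark}

\section{Null distribution of the power enhancement statistic}\label{sec3}

Following \citet{fan}, \citet{xia} also consider $J_E=J_0+J_\xi$, where
\[
J_0=\sqrt{p(p-1)}\sum_{k\neq l}\frac{\hat\xi_{kl}^2}{u_n}
I\big\{|\hat\xi_{kl}|>u_n^{1/2}\delta_{np}\big\}
\]
and $\delta_{np}=\{4\log(\sqrt2p)-\log\log(\sqrt2p)\}^{1/2}\log\log n$. They
deduce the null limit of $J_E$ (their Theorem 4.2(i)) from their Theorem 2.1,
so it inherits the gap described above. Our results restore it, assuming only
continuous marginals.

\begin{corollary}\label{cor2}
Under $H_0$, as $n,p\to\infty$, we have $\Prob(J_0=0)\to1$ and
$J_E\xrightarrow{d}N(0,1)$.
\end{corollary}

\section{Discussion}\label{sec4}

The statistic $J_\xi$ is a degenerate U-statistic of $p$ independent
permutations. Letting $p$ grow turns it into a weighted sum of centered
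chi-squared variables. Letting $n$ grow makes every weight small, because each
weight is repeated at least $\lfloor n/2\rfloor$ times.

Little of this is special to the Chatterjee coefficient. Let $n\geqslant6$, and
let $\varphi$ be any real function on $S_n$ with
\[
\varphi(x^{-1})=\varphi(x),\qquad
\E\varphi(\pi)=\E[\varphi(\pi)\sgn(\pi)]=0,\qquad \E\varphi(\pi)^2=1 .
\]
The proofs of Lemma \ref{lem2} and Theorem \ref{thm1} show that
$N_p^{-1/2}\sum_{k<l}\varphi(R_lR_k^{-1})$ is within
$C\{n^{-1}+p^{-1}+p^{-2}\E\varphi(\pi)^4\}^{1/5}$ of $N(0,1)$ in Kolmogorov
distance. This covers the standardized squares of Spearman's $\rho$, Kendall's
$\tau$ and Spearman's footrule. The exponent $1/5$ comes from a general
martingale bound, and we do not claim that it is optimal here.

\appendix
\section{Appendix}\label{app}

From group theory we use the textbook fact that, for $n\geqslant5$, every
nontrivial normal subgroup of $S_n$ contains $A_n$. We also quote the following
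published results. The last one is needed only for Corollary \ref{cor1}.

\begin{lemma}[\citealp{heyde}]\label{HB}
Let $D_1,\ldots,D_p$ be martingale differences for a filtration
$(\mathcal F_l)$, with finite fourth moments and $\sum_l\E D_l^2=1$. Put
$V=\sum_l\E(D_l^2\mid\mathcal F_{l-1})$. Then
\[
\sup_t\Big|\Prob\Big(\sum_lD_l\leqslant t\Big)-\Phi(t)\Big|
\leqslant C\Big(\sum_l\E D_l^4+\E(V-1)^2\Big)^{1/5}.
\]
\end{lemma}

\begin{lemma}[\citealp{mcdiarmid}]\label{McD}
Let $Y$ be a function of $n$ independent random variables that changes by at
most $c$ when any one of them is changed. Then
$\Prob(|Y-\E Y|\geqslant t)\leqslant2\exp\{-2t^2/(nc^2)\}$ for $t>0$.
\end{lemma}

\begin{lemma}[\citealp{chatterjee}, Theorem 2.1; see also \citealp{angus}]
\label{Ch}
As $n\to\infty$, $\sqrt n f(\pi)\xrightarrow{d}N(0,2/5)$.
\end{lemma}

\begin{lemma}[\citealp{zhang}, Lemma 2 and Theorem 1]\label{Zh}
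We have
\[
\Var f(\pi)=\frac{(n-2)(4n-7)}{10(n-1)^2(n+1)},
\]
and $\sqrt n\,\big(f(\pi),f(\pi^{-1})\big)\xrightarrow{d}\sqrt{2/5}\,(Z_1,Z_2)$
as $n\to\infty$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
The identity and the transposition $(1\,2)$ are their own inverses, and the sum
in the definition of $f$ equals $n-1$ and $n$ for them, respectively. Their
values of $\varphi$ therefore differ by $6(2n^2-6n+1)/(n^2-1)^2$, which is
nonzero because $2n^2-6n+1$ is odd. Thus $s_n>0$, and it remains to bound the
ratio for large $n$.

Since $\E|\pi(i+1)-\pi(i)|=(n+1)/3$, we have $\E f(\pi)=0$. Realize $\pi$ as
the ranks of $n$ independent uniform variables, with ties broken by index.
Changing the $i$th variable moves every other rank by at most one. In the sum
defining $f$, at most two terms contain $\pi(i)$, and each of them changes by
at most $n-1$. Every other term changes by at most $2$. So the sum changes by
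at most $4(n-1)$, and $f$ by at most $12/n$. Lemma \ref{McD} gives
\begin{equation}\label{tail}
\Prob\big(\sqrt n\,|f(\pi)|\geqslant t\big)\leqslant2e^{-t^2/72}.
\end{equation}
Every moment of $\sqrt nf(\pi)$ is therefore bounded in $n$. This has two
consequences. First, $\E\varphi(\pi)^4=O(n^{-4})$. Second, the moments converge
in Lemma \ref{Ch}, so $nu_n\to2/5$ and $n^2\E f(\pi)^4\to12/25$. Dropping a
nonnegative cross term, we get
\[
s_n^2=\E\big(f(\pi)^2+f(\pi^{-1})^2\big)^2-4u_n^2
\geqslant2\E f(\pi)^4-4u_n^2=\frac{8+o(1)}{25n^2}.
\]
Hence $\E\varphi(\pi)^4/s_n^4=O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem2}}]
We first show that $K\sgn=0$. Each term in the expansion of $f(\pi)^2$ involves
at most four of the values $\pi(i)$. Since $n\geqslant6$, we can exchange two
other values, which preserves the term and reverses the sign of $\pi$. Thus
$\E[f(\pi)^2\sgn(\pi)]=0$, and
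\[
(K\sgn)(x)=\frac{\sgn(x)}{s_n}\E[\varphi(\pi)\sgn(\pi)]
=\frac{2\sgn(x)}{s_n}\E[f(\pi)^2\sgn(\pi)]=0 .
\]

Let $W$ be the eigenspace of a nonzero eigenvalue. The group $S_n$ acts
linearly on functions by $(w\psi)(x)=\psi(xw)$. Because $h(xw,yw)=h(x,y)$, this
action commutes with $K$, and so it preserves $W$. The permutations that act as
the identity on $W$ form a normal subgroup. If this subgroup were nontrivial,
it would contain $A_n$, and every $\psi\in W$ would have the form $a+b\sgn$.
That is impossible, since $K1=K\sgn=0$. Therefore distinct permutations act on
$W$ as distinct linear maps.

Put $m=\lfloor n/2\rfloor$. The transpositions
$(1\,2),(3\,4),\ldots,(2m-1\ \,2m)$ generate a group of $2^m$ commuting
elements, each of which squares to the identity. In a suitable basis of $W$,
they all act as diagonal matrices with diagonal entries $\pm1$. There are only
$2^{\dim W}$ such matrices, so $\dim W\geqslant m$.

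Finally, $\sum_j\lambda_j^2=1$ now gives $\lambda_j^2\leqslant1/m$ for every
$j$, and hence $\sum_j\lambda_j^4\leqslant1/m\leqslant3/n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
By enlarging $C$, we may assume that $n\geqslant6$. Put
\[
D_l=N_p^{-1/2}\sum_{k=1}^{l-1}h(R_k,R_l),\qquad
\mathcal F_l=\sigma(R_1,\ldots,R_l).
\]
By \eqref{mom} and \eqref{ustat}, the $D_l$ are martingale differences with sum
$J_\xi$ and total variance one. We bound the two terms in Lemma \ref{HB}, using
$N_p\geqslant p^2/4$.

Given $R_l$, the summands of $D_l$ are independent, with moments as in
\eqref{mom}. Hence
\begin{equation}\label{lyap}
\sum_{l=1}^p\E D_l^4\leqslant\frac{p(\kappa p+3p^2)}{N_p^2}
\leqslant\frac{16\kappa}{p^2}+\frac{48}{p}.
\end{equation}

Next, let
\[
g(x,y)=\E[h(x,\pi)h(y,\pi)]=\sum_j\lambda_j^2e_j(x)e_j(y),
\]
so that $\E(D_l^2\mid\mathcal F_{l-1})=N_p^{-1}\sum_{i,k<l}g(R_i,R_k)$. Since
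$g(x,x)=1$ by \eqref{mom}, summing over $l$ gives
\[
V-1=\frac{2}{N_p}\sum_{1\leqslant i<k\leqslant p}(p-k)\,g(R_i,R_k).
\]
The $e_j$ are centered and orthonormal, so the $N_p$ variables $g(R_i,R_k)$,
$i<k$, are orthogonal, each with second moment $\sum_j\lambda_j^4$. By Lemma
\ref{lem2},
\begin{equation}\label{condvar}
\E(V-1)^2\leqslant\frac{4p^2}{N_p}\sum_j\lambda_j^4\leqslant\frac{48}{n}.
\end{equation}
The theorem follows from \eqref{lyap}, \eqref{condvar} and Lemma \ref{HB},
since $\kappa$ is an absolute constant by Lemma \ref{lem1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
We use the classical argument for degenerate U-statistics
\citep[Section 5.5.2]{serfling}. By \eqref{ustat} and \eqref{spec},
\[
J_\xi=\frac{p}{2\sqrt{N_p}}\sum_{j=1}^r\lambda_j
\left\{\Big(\frac1{\sqrt p}\sum_{k=1}^pe_j(R_k)\Big)^2
-\frac1p\sum_{k=1}^pe_j(R_k)^2\right\}.
\]
For fixed $n$, the multivariate central limit theorem and the law of large
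numbers give the stated limit. The fourth cumulant of $Z_j^2$ is $48$, so that
of the limit is $12\sum_j\lambda_j^4>0$. Hence the limit is not normal.

If $n\to\infty$ along a sequence with $p\to\infty$, Theorem \ref{thm1} applies.
Otherwise $n$ is constant along a subsequence, on which $J_\xi$ has a
non-normal limit.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
Since $\E f(\pi)=0$, Lemma \ref{Zh} gives the value of $u_n$, and hence that of
$\mu_{np}$. It also gives
$n\varphi(\pi)\xrightarrow{d}\frac25(Z_1^2+Z_2^2-2)$. The fourth moment of
$n\varphi(\pi)$ is bounded by \eqref{tail}, so $n^2s_n^2\to16/25$. Now apply
\eqref{ustat}, Theorem \ref{thm1} and Slutsky's lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
By \eqref{tail} and the union bound,
\[
\Prob(J_0\neq0)\leqslant2p^2\exp(-nu_n\delta_{np}^2/72).
\]
This tends to zero, because $nu_n\to2/5$ and $\delta_{np}^2/\log p\to\infty$.
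The limit of $J_E$ then follows from Theorem \ref{thm1}.
\end{proof}

\end{document}
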